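# Martingale Couplings and Samples from Populations of Different Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hoeffding's comparison between sampling without and with replacement involves a single population. We extend it to two real populations of sizes $N\le M$. If one draw from the first is convexly dominated by one draw from the second, then for every $n\le N$ there is a martingale coupling between the sums of $n$ draws without replacement. The corresponding inequality holds for every convex supermodular function of the sample. The second population may be random, provided it has finitely many possible values and satisfies a positive dependence condition. In this form the theorem contains those of Hoeffding and Kemperman, and it answers a question of Luh and Pippenger on replicated populations. For replicated populations we also construct an explicit coupling, valid for vector values. For general pairs of populations we show that the comparison fails in the plane.

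## 1. Introduction

Our starting point is a theorem published by Hoeffding in 1963 [H2, Theorem 4].

*Theorem 1.1:* (W. Hoeffding) From a population $C$ of $N$ real numbers, draw $n\le N$ values without replacement, with sum $S_n$, and $n$ values with replacement, with sum $T_n$. Then $\mathrm{Ex}[f(S_n)]\le \mathrm{Ex}[f(T_n)]$ for all convex $f:\mathbf R\to\mathbf R$.

We write $S\le_{\rm C}T$ when $\mathrm{Ex}[f(S)]\le\mathrm{Ex}[f(T)]$ for all convex $f$. For integrable variables, Strassen [S2] showed that this holds exactly when there is a *martingale coupling* between $S$ and $T$, meaning a joint distribution under which $\mathrm{Ex}[T\mid S]=S$.

Luh and Pippenger [L] proved Theorem 1.1 by constructing such a coupling. They did the same when $T_n$ is drawn without replacement from $kC$, the population containing $k$ copies of each member of $C$. They also treated "surreplacement", in which each individual drawn is replaced by $d$ copies. They asked whether the sums increase in convex order with $k$, and likewise with $d$. Ben-Hamou, Peres and Salez [B1] answered the question about $d$.

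In earlier work, Karlin [K1] extended Theorem 1.1 to other symmetric sampling plans and to other functions of the sample. Kemperman [K2] compared samples without replacement from two populations of the *same* size, and showed that the sums are convexly ordered whenever single draws are (see also [M, Chapter 12] and [G2, Section 3]). Together with the result for $kC$, this settles the case in which the first size divides the second. We shall remove the divisibility condition, and also allow the second population to be random. To our knowledge, the result is new even for fixed populations.

A *random population* of size $M$ is a random multiset of $M$ real numbers, all belonging to some fixed finite set. To sample from it, we first realize the multiset and then draw from it. We call it *admissible* if it is distributed as $\{Z_1,\ldots,Z_M\}$, where

$$\mathrm{Cov}\bigl[\mathbf 1\{Z_k>t\},\,g(Z_{k+1},\ldots,Z_M)\bigr]\ge 0 \tag{1.1}$$

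for all $k<M$, all real $t$ and all increasing $g$. (Throughout, "increasing" means nondecreasing in each argument.) Condition (1.1) is the weak association in sequence of Rüschendorf [R].

Increasing functions of independent random variables are nonnegatively correlated [E], so (1.1) holds whenever the $Z_i$ are such functions. In particular, every fixed population is admissible, as is every population with independent members. Section 3 gives further examples.

A function $\varphi:\mathbf R^n\to\mathbf R$ is *supermodular* if the change caused by raising one argument from one given value to another is an increasing function of the other arguments. For example, if $f$ is convex and $a_1,\ldots,a_n\ge0$, then $f(a_1x_1+\cdots+a_nx_n)$ is both convex and supermodular. Our main result is the following.

*Theorem 1.2:* Let $C$ be a fixed population of $N$ real numbers, and let $D$ be an admissible population of size $M\ge N$. For $1\le n\le N$, let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be samples without replacement from $C$ and $D$, with sums $S_n$ and $T_n$. If $X_1\le_{\rm C}Y_1$, then

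$$\mathrm{Ex}[\varphi(X_1,\ldots,X_n)]\le \mathrm{Ex}[\varphi(Y_1,\ldots,Y_n)] \tag{1.2}$$

for every convex supermodular $\varphi$. In particular, there is a martingale coupling between $S_n$ and $T_n$. If $X_1$ and $Y_1$ have the same distribution, then (1.2) holds for every supermodular $\varphi$.

Theorem 1.1 is the case in which $D$ consists of $N$ independent draws from $C$. Kemperman's theorem is the case in which $D$ is fixed and $M=N$. Applying Theorem 1.2 to $kC$ and $k'C$, for any $k<k'$, answers the remaining question of Luh and Pippenger affirmatively.

Our proof identifies the least variable admissible population with a given distribution for one draw. Let $F$ be a distribution function with finite support, and let $q(u)=\min\{v:F(v)\ge u\}$ for $0<u\le1$. The *stratified population* of size $N$ for $F$ consists of

$$W_i=q\left(\frac{i-V_i}{N}\right),\qquad 1\le i\le N,$$

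where the $V_i$ are independent and uniform on $(0,1)$. It is admissible, and one draw from it has distribution function $F$.

*Proposition 1.1:* Let $1\le n\le N\le M$. Let $Y_1,\ldots,Y_n$ be a sample without replacement from an admissible population of size $M$, and let $F$ be the distribution function of $Y_1$. Let $Y_1^*,\ldots,Y_n^*$ be a sample without replacement from the stratified population of size $N$ for $F$. Then, for every supermodular $\varphi$,

$$\mathrm{Ex}[\varphi(Y_1^*,\ldots,Y_n^*)]\le\mathrm{Ex}[\varphi(Y_1,\ldots,Y_n)].$$

Let us deduce Theorem 1.2 from this proposition. For $x,y\in\mathbf R^N$, write $x\prec y$ if the two vectors have the same sum and, for every $l$, the sum of the $l$ largest entries of $x$ is at most the corresponding sum for $y$. In that case $x$ is a convex combination of permutations of $y$ [M, Chapter 2].

List $C$ as $c_1\le\cdots\le c_N$, and put

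$$\bar c_i=\mathrm{Ex}[W_i]=N\int_{(i-1)/N}^{i/N}q(u)\,du.$$

For $1\le k<N$ and $t=q(k/N)$, the hypothesis $X_1\le_{\rm C}Y_1$ gives

$$\sum_{i>k}(c_i-t)\le N\,\mathrm{Ex}[(X_1-t)_+]\le N\,\mathrm{Ex}[(Y_1-t)_+]=\sum_{i>k}(\bar c_i-t).$$

It also gives $\mathrm{Ex}[X_1]=\mathrm{Ex}[Y_1]$, so $c\prec\bar c$.

Let $\Phi(z_1,\ldots,z_N)$ be the average of $\varphi(z_{i_1},\ldots,z_{i_n})$ over all sequences of $n$ distinct indices. If $\varphi$ is convex, then $\Phi$ is convex and symmetric. The relation $c\prec\bar c$ and Jensen's inequality therefore yield

$$\mathrm{Ex}[\varphi(X_1,\ldots,X_n)]=\Phi(c)\le\Phi(\bar c)\le\mathrm{Ex}[\Phi(W)]=\mathrm{Ex}[\varphi(Y_1^*,\ldots,Y_n^*)].$$

Proposition 1.1 now gives (1.2), and Strassen's theorem supplies the coupling. If $X_1$ and $Y_1$ have the same distribution, then $W=c$ with probability one, and convexity is not needed. This proves Theorem 1.2.

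The hypothesis $X_1\le_{\rm C}Y_1$ is the case $n=1$ of the conclusion. The following examples show that the conditions on size, dependence and $\varphi$ cannot be omitted either.

- Suppose that $D$ is fixed, that $X_1$ and $Y_1$ have the same distribution with variance $\sigma^2>0$, and that $2\le n\le M<N$. Then $\mathrm{Var}[S_n]=n\sigma^2(N-n)/(N-1)$ exceeds $\mathrm{Var}[T_n]$.
- Let $C=\{-2,-1,1,2\}$, and let $D$ be $\{-1,-1,1,1\}$ or $\{-2,-2,2,2\}$ with equal probabilities. Single draws have the same distribution, but $\mathrm{Ex}|S_2|=4/3>1=\mathrm{Ex}|T_2|$.
- The supermodular function $x_1x_2$ violates (1.2) for $C=\{0,0\}$ and $D=\{-1,1\}$. The convex function $(x_1-x_2)^2$ violates it for $C=\{-1,1\}$ and $D=2C$.

Theorem 1.2 transfers tail bounds while retaining the effect of a finite population. Suppose that $C$ has values in $[0,1]$ and mean $p$, and that $pM$ is an integer for some $M\ge N$. Let $H_n$ be the hypergeometric number of ones in $n$ draws without replacement from $pM$ ones and $(1-p)M$ zeros. A convex function lies below its chord on $[0,1]$, so $X_1\le_{\rm C}H_1$. Thus, for $u\ge0$,

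$$\Pr[S_n\ge w]\le e^{-uw}\,\mathrm{Ex}[e^{uH_n}]\le e^{-uw}(pe^u+1-p)^n. \tag{1.3}$$

The last expression is the usual binomial bound. When $p=1/2$ and $N$ is odd, for example, we may take $M=N+1$. The comparisons described earlier reach a hypergeometric distribution only by taking $M=2N$ or, as in [G2, Theorem 4], by raising the mean.

Section 2 contains the proof of Proposition 1.1. In Section 3 we apply it to sampling with unequal probabilities, give an explicit coupling for replicated populations, and show that Theorem 1.2 fails for vector values.

## 2. Proof of Proposition 1.1

We change the population in three stages. We first make its members independent, then sort their distributions into strata, and finally reduce the number of strata. No stage alters $F$ or increases the expectation in question.

Let $v_0<\cdots<v_r$ be the possible values, and let $Z_1,\ldots,Z_M$ satisfy (1.1). Let $F_i$ be the distribution function of $Z_i$, so that $F_1+\cdots+F_M=MF$. Let $\Phi(z_1,\ldots,z_M)$ be the average of $\varphi(z_{i_1},\ldots,z_{i_n})$ over all sequences of $n$ distinct indices. Then $\Phi$ is symmetric and supermodular, and

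$$\mathrm{Ex}[\varphi(Y_1,\ldots,Y_n)]=\mathrm{Ex}[\Phi(Z)].$$

*First stage.* This stage is known (see Christofides and Vaggelatou [C] and Rüschendorf [R]), but we include its short proof. Let $Z_1^*,\ldots,Z_M^*$ have distribution functions $F_1,\ldots,F_M$, and be independent of each other and of $Z$. Fix $k$, and for $z\in\mathbf R^{M-k}$ put

$$\psi(y,z)=\mathrm{Ex}[\Phi(Z_1^*,\ldots,Z_{k-1}^*,y,z)].$$

By supermodularity, the functions $g_a(z)=\psi(v_{a+1},z)-\psi(v_a,z)$ are increasing. For each possible value $y$,

$$\psi(y,z)=\psi(v_0,z)+\sum_{0\le a<r}\mathbf 1\{y>v_a\}\,g_a(z).$$

It follows from (1.1) that

$$\begin{aligned}
&\mathrm{Ex}[\psi(Z_k,Z_{k+1},\ldots,Z_M)]-\mathrm{Ex}[\psi(Z_k^*,Z_{k+1},\ldots,Z_M)]\\
&\qquad=\sum_{0\le a<r}\mathrm{Cov}\bigl[\mathbf 1\{Z_k>v_a\},\,g_a(Z_{k+1},\ldots,Z_M)\bigr]\ge0,
\end{aligned}$$

the difference being zero when $k=M$. Summing over $k$ gives

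$$\mathrm{Ex}[\Phi(Z^*)]\le\mathrm{Ex}[\Phi(Z)]. \tag{2.1}$$

*Second stage.* Consider a population with independent members, two of which have distribution functions $A$ and $B$. To *sort* this pair is to replace $A$ and $B$ by the distribution functions

$$A'=\min(A+B,1),\qquad B'=(A+B-1)_+,$$

keeping all members independent. Sorting preserves the sum $G=A+B$. We claim that it does not increase the expectation of $\Phi$.

Let $h(y,z)$ be the expectation of $\Phi$ when the two members are given the values $y$ and $z$. This function is symmetric and supermodular. Hence the numbers

$$w_{ab}=h(v_{a+1},v_{b+1})-h(v_{a+1},v_b)-h(v_a,v_{b+1})+h(v_a,v_b),\qquad 0\le a,b<r,$$

satisfy $w_{ab}=w_{ba}\ge0$. Telescoping in both indices gives the standard expansion (compare Tchen [T])

$$h(y,z)=h(y,v_r)+h(v_r,z)-h(v_r,v_r)+\sum_{a,b}w_{ab}\,\mathbf 1\{y\le v_a\}\,\mathbf 1\{z\le v_b\}$$

for all possible values $y$ and $z$.

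By the symmetry of $h$, the combined expectation of the first three terms depends on $A$ and $B$ only through $G$. Put $\Delta=A-B$. By the symmetry of $w$, the expectation of the last term is

$$\sum_{a,b}w_{ab}A(v_a)B(v_b)=\frac14\sum_{a,b}w_{ab}\bigl(G(v_a)G(v_b)-\Delta(v_a)\Delta(v_b)\bigr). \tag{2.2}$$

Since $A$ and $B$ take values in $[0,1]$, we have

$$|\Delta|\le\min(G,2-G)=A'-B'.$$

Sorting therefore cannot decrease any of the products $\Delta(v_a)\Delta(v_b)$, and (2.2) proves the claim.

Starting from $Z^*$, sort the pairs in positions $(1,2),(1,3),\ldots,(1,M)$, in that order. After the pair $(1,j)$ has been sorted, the first member has distribution function $\min(F_1+\cdots+F_j,1)$. At the end of this pass it has distribution function $\min(MF,1)$, and those of the other members add up to $(MF-1)_+$.

Repeat the procedure on positions $2,\ldots,M$, then on positions $3,\ldots,M$, and so on. In the end the $i$-th member has distribution function

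$$\min\bigl((MF-i+1)_+,\,1\bigr),$$

which is that of $q((i-V_i)/M)$. We have thus reached the stratified population of size $M$ without increasing the expectation of $\Phi$. Together with (2.1), this proves the proposition when $M=N$.

*Third stage.* Let $L\ge n$. From the stratified population of size $L+1$ for $F$, delete the member whose index is $J$, where $J$ is independent of the population and uniform on $\{1,\ldots,L+1\}$. The remaining members, in the order of their strata, have the joint distribution of

$$Z_i'=q\left(\frac{i+\mathbf 1\{J\le i\}-V_i}{L+1}\right),\qquad 1\le i\le L. \tag{2.3}$$

These are increasing functions of the independent variables $-J,-V_1,\ldots,-V_L$. They therefore form an admissible population of size $L$.

Because the deleted member was chosen uniformly, a sample of size $n$ from (2.3) is distributed as a sample from the stratified population of size $L+1$. In particular, one draw has distribution function $F$.

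We may now apply the case of equal sizes to (2.3). It shows that the expectation of $\varphi$ for the stratified population of size $L$ is at most that for the stratified population of size $L+1$. Taking $L=M-1,M-2,\ldots,N$ completes the proof. ∎

## 3. Other Martingale Couplings

We first show that admissibility covers many schemes for sampling with unequal probabilities. A family of random variables is *negatively associated* [J] if increasing functions of disjoint subfamilies always have nonpositive covariance. The inclusion indicators of a conditional Poisson sample have this property, as do those of the edges of a uniform spanning tree [B2].

*Proposition 3.1:* Let $b_1,\ldots,b_R$ be real. Let $K_1,\ldots,K_R$ be negatively associated nonnegative integer variables with constant sum $M\ge1$. Then the population containing $K_j$ copies of $b_j$ for each $j$ is admissible. Moreover, there is a martingale coupling between $W_1+\cdots+W_M$ and $\sum_jK_jb_j$, where $W_1,\ldots,W_M$ is the stratified population for the distribution that assigns mass $\mathrm{Ex}[K_j]/M$ to $b_j$.

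*Proof:* List the population as $Z_1\le\cdots\le Z_M$. Fix $k$, $t$ and $g$ as in (1.1), and let $I=\{j:b_j\le t\}$. The event $E=\{Z_k>t\}$ occurs exactly when $\sum_{j\in I}K_j<k$. Its indicator is thus a decreasing function of $(K_j)_{j\in I}$.

Take the members exceeding $t$, and adjoin $M$ copies of $t$. The $(M-i+1)$-th largest element of the resulting multiset is $\max(Z_i,t)$. Hence

$$\Gamma=g\bigl(\max(Z_{k+1},t),\ldots,\max(Z_M,t)\bigr)$$

is an increasing function of $(K_j)_{j\notin I}$. Also $\Gamma\ge g(Z_{k+1},\ldots,Z_M)$, with equality on $E$. By negative association,

$$\begin{aligned}
\mathrm{Ex}[\mathbf 1_E\,g(Z_{k+1},\ldots,Z_M)]&=\mathrm{Ex}[\mathbf 1_E\,\Gamma]\\
&\ge\Pr[E]\,\mathrm{Ex}[\Gamma]\\
&\ge\Pr[E]\,\mathrm{Ex}[g(Z_{k+1},\ldots,Z_M)].
\end{aligned}$$

This is (1.1). The coupling follows from Strassen's theorem and Proposition 1.1 with $n=N=M$. ∎

Negative association is commonly used to bound a sum from above, in convex order, by a sum of independent variables [S1]. Proposition 3.1 gives a bound from below. A related result of Goldstein, Rinott and Scarsini [G1] shows that refining a stratification into intervals improves, in convex order, the estimate of the integral of a monotone function.

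A sample $Z_1,\ldots,Z_M$ with surreplacement is also admissible. If the initial population has size $R$, then $Z_{i+1}$ may be generated as a fresh draw with probability $R/(R+(d-1)i)$, and otherwise as a copy of a uniformly chosen earlier term. Given the pattern of copying, the $Z_i$ are increasing functions of the independent fresh draws, so (1.1) holds conditionally. The conditional probability of $Z_k>t$ does not depend on the pattern, so (1.1) holds unconditionally as well. Since the sequence is exchangeable, Theorem 1.2 includes the comparison with surreplacement in [L].

We next give a second answer to the question about $kC$ and $k'C$, by a construction that makes no use of the values. Let

$$\alpha\in\{-1,-1/2,-1/3,\ldots\}\cup[0,\infty).$$

The *$\alpha$-urn* draws labels from $\{1,\ldots,N\}$. If label $i$ has appeared $x_i$ times in the first $t$ draws, it is drawn next with probability $(1+\alpha x_i)/(N+\alpha t)$. Thus $\alpha=-1/k$ describes sampling without replacement from $kC$, and $\alpha=d-1$ describes surreplacement.

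*Proposition 3.2:* Let $\alpha\le\alpha'$ be two such parameters, and suppose that $n\le N/|\alpha|$ if $\alpha<0$. The vectors $K$ and $K'$ of label counts after $n$ draws from the two urns can be coupled so that $\mathrm{Ex}[K'\mid K]=K$. Hence, for any $c_1,\ldots,c_N$ in a real vector space, there is a martingale coupling between $\sum_iK_ic_i$ and $\sum_iK_i'c_i$.

The case of nonnegative integer parameters corresponds to [B1, Theorem 3]. Our proof couples the draws by rank, a device familiar from the study of balanced allocations [A].

*Proof:* Let $x$ and $x'$ be the count vectors after $t<n$ draws, each sorted into decreasing order. Let $s_l$ and $s_l'$ be the sums of their first $l$ entries. Choose a new uniform variable $U$ on $(0,1)$, and let $i$ and $i'$ be the least indices satisfying

$$U\le\frac{i+\alpha s_i}{N+\alpha t},\qquad U\le\frac{i'+\alpha's'_{i'}}{N+\alpha't}.$$

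Add one to $x_i$ and to $x'_{i'}$, and sort again. Each sorted vector then evolves with the correct transition probabilities.

We claim that this step preserves the relation $x\prec x'$, which holds at $t=0$. The step raises $s_l$ by one if $x_i\ge x_l$, and otherwise leaves it unchanged. The same rule applies to $s_l'$. It therefore suffices to show that if $s_l=s'_l$ and $x_i\ge x_l$, then $x'_{i'}\ge x'_l$.

Let $m$ be the largest index with $x_m=x_l$, so that $i\le m$. From $s_{l-1}\le s'_{l-1}$ and $s_l=s_l'$ we obtain

$$x'_j\le x'_l\le x_l=x_j\qquad(l\le j\le m).$$

Since $s_m\le s'_m$, these inequalities force $s_m=s'_m$ and $x'_m=x'_l$. Because $x$ is decreasing, $Ns_m\ge mt$, and so

$$\frac{m+\alpha's'_m}{N+\alpha't}-\frac{m+\alpha s_m}{N+\alpha t}=\frac{(\alpha'-\alpha)(Ns_m-mt)}{(N+\alpha't)(N+\alpha t)}\ge0.$$

Thus $i\le m$ implies $i'\le m$, whence $x'_{i'}\ge x'_m=x'_l$. This proves the claim.

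After $n$ steps we have $x\prec x'$. We may therefore choose a random permutation $\sigma$ of the coordinates with $\mathrm{Ex}[\sigma x'\mid x,x']=x$. Let $\pi$ be a uniform permutation independent of everything else, and put $K=\pi x$ and $K'=\pi\sigma x'$. These vectors have the required distributions, since each urn treats the labels symmetrically. Finally, $\mathrm{Ex}[K'\mid x,x',\pi]=K$, and so $\mathrm{Ex}[K'\mid K]=K$. ∎

No construction valid for all vector values can prove Theorem 1.2, even for fixed populations with $M/N$ large.

*Proposition 3.3:* Let $k\ge1$ be an integer, let $N>(2k-1)^2+1$ be even, and let $M=(k+\frac12)N$. There are fixed populations $C$ and $D$ in $\mathbf R^2$, of sizes $N$ and $M$, such that single draws admit a martingale coupling but the sums $S_2$ and $T_2$ of two draws without replacement do not.

*Proof:* Put $\delta=1/(2k+1)$. Let $C$ consist of $(1+\delta,2)$, $(2,1+\delta)$ and $N-2$ zero vectors. Let $D$ consist of $k$ copies each of $(1,2)$ and $(2,1)$, one copy of $(2,2)$, and $M-2k-1$ zero vectors.

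Given a draw $X_1$ from $C$, replace any coordinate equal to $1+\delta$ by $1$ with probability $1-\delta$, and by $2$ with probability $\delta$. Since $(1-\delta)/N=k/M$ and $2\delta/N=1/M$, the result is distributed as a draw $Y_1$ from $D$. This is a martingale coupling.

The concave function $g(u,v)=\min(u,v,3)$ satisfies

$$\mathrm{Ex}[g(X_1)]=\mathrm{Ex}[g(Y_1)]=\frac{2k+2}{M}.$$

For a pair $y,z$ of distinct members of a population, consider $g(y+z)-g(y)-g(z)$. In $C$ this equals $1-2\delta$ for the pair of nonzero members, and vanishes for all other pairs. In $D$ it equals $1$ for the $k^2$ pairs with values $(1,2)$ and $(2,1)$, and vanishes for all other pairs. Hence

$$\mathrm{Ex}[g(T_2)]-\mathrm{Ex}[g(S_2)]=\frac{k^2}{\binom M2}-\frac{1-2\delta}{\binom N2}.$$

Since $(1-2\delta)M=(k-\frac12)N$, this difference has the sign of

$$k^2(N-1)-\left(k-\tfrac12\right)(M-1)=\frac{N-(2k-1)^2-1}{4},$$

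which is positive. The convex function $-g$ thus has a larger expectation at $S_2$ than at $T_2$, and Jensen's inequality rules out a martingale coupling. ∎

The smallest of these examples has $N=4$ and $M=6$. We leave open the problem of determining all pairs $(N,M)$ for which the comparison of sums holds in every dimension.

## 4. References

[A] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced Allocations", *SIAM J. Comput.*, 29 (1999) 180–200.

[B1] A. Ben-Hamou, Y. Peres and J. Salez, "Weighted Sampling without Replacement", *Braz. J. Probab. Stat.*, 32 (2018) 657–669.

[B2] J. Borcea, P. Brändén and T. M. Liggett, "Negative Dependence and the Geometry of Polynomials", *J. Amer. Math. Soc.*, 22 (2009) 521–567.

[C] T. C. Christofides and E. Vaggelatou, "A Connection between Supermodular Ordering and Positive/Negative Association", *J. Multivariate Anal.*, 88 (2004) 138–151.

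[E] J. D. Esary, F. Proschan and D. W. Walkup, "Association of Random Variables, with Applications", *Ann. Math. Statist.*, 38 (1967) 1466–1474.

[G1] L. Goldstein, Y. Rinott and M. Scarsini, "Stochastic Comparisons of Stratified Sampling Techniques for Some Monte Carlo Estimators", *Bernoulli*, 17 (2011) 592–608.

[G2] E. Greene and J. A. Wellner, "Exponential Bounds for the Hypergeometric Distribution", *Bernoulli*, 23 (2017) 1911–1950.

[H1] W. Hoeffding, "On the Distribution of the Number of Successes in Independent Trials", *Ann. Math. Statist.*, 27 (1956) 713–721. (The pairwise changes in the second stage of Section 2 are in the spirit of this paper, which treats zero–one variables.)

[H2] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables", *J. Amer. Statist. Assoc.*, 58 (1963) 13–30.

[J] K. Joag-Dev and F. Proschan, "Negative Association of Random Variables with Applications", *Ann. Statist.*, 11 (1983) 286–295.

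[K1] S. Karlin, "Inequalities for Symmetric Sampling Plans I", *Ann. Statist.*, 2 (1974) 1065–1094.

[K2] J. H. B. Kemperman, "Moment Problems for Sampling without Replacement I–III", *Indag. Math.*, 35 (1973) 149–188.

[L] K. J. Luh and N. Pippenger, "Martingale Couplings and Bounds on the Tails of Probability Distributions", arXiv:1107.1533, 2011.

[M] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, second edition, Springer, 2011.

[R] L. Rüschendorf, "Comparison of Multivariate Risks and Positive Dependence", *J. Appl. Probab.*, 41 (2004) 391–406.

[S1] Q.-M. Shao, "A Comparison Theorem on Moment Inequalities between Negatively Associated and Independent Random Variables", *J. Theoret. Probab.*, 13 (2000) 343–356.

[S2] V. Strassen, "The Existence of Probability Measures with Given Marginals", *Ann. Math. Statist.*, 36 (1965) 423–439.

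[T] A. H. Tchen, "Inequalities for Distributions with Given Marginals", *Ann. Probab.*, 8 (1980) 814–827.
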